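# Shift Invariance for Multimodal Differentially Private Additive Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** An additive mechanism must hide every shift of its noise up to the sensitivity $s$. Sommer, Abfalterer, Zingg and Mohammadi showed that testing the single shift $s$ is enough if the noise is symmetric and falls monotonically from its center. Later work found that optimal noise can have many modes. We remove both assumptions and determine what this costs. If noise with $k$ modes passes an $(\varepsilon,\delta)$ test at the shifts $\pm s$, the mechanism is $(k\varepsilon,C_k\delta)$-differentially private, where $C_k$ is explicit and at most the constant for groups of size $k$. The factor $k$ is optimal. The constant $C_k$ is optimal up to an additive $1$, and exactly optimal when $k\ge4$ and $k\varepsilon\ge4$. The theorem also holds for probabilistic differential privacy, as Sommer et al. conjectured for one mode. Under many adaptive compositions with small individual losses, the optimal factor drops from $k$ to $1/(2\sin\frac{\pi}{4k+2})\approx 2k/\pi$.

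## 1 Introduction

An additive mechanism answers a query $q$ on data $D$ with $q(D)$ plus independent noise. Changing one record shifts the output distribution by an unknown amount $r\in[-s,s]$. A privacy analysis therefore has to cover a continuum of pairs of distributions, whereas numerical accountants take one pair as input.

The Shift Invariance theorem of Sommer et al. [1] closes this gap for symmetric, monotone noise, where the shift $s$ is the worst one. Monotonicity, however, costs utility. Numerically optimal noise can be multimodal, both for one query [2, 3] and under many compositions [4]. Such noise is currently verified on a fine grid of shifts [3, 5]. We ask what the test at the maximal shift still proves, and find that the number of modes governs the answer.

**Summary of contribution.**

- We prove **Shift Invariance without symmetry or monotonicity**, for approximate and for probabilistic differential privacy.
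- We determine the **optimal loss factor**, for one query and under **many adaptive compositions**.
- We quantify the benefit of **testing several shifts**.

**Our contribution in detail.**

1. A test at $\pm s$ gives $(k\varepsilon,C_k\delta)$-privacy for $k$-modal noise (Theorem 4). As $C_1=1$, this contains the theorem of [1] and its conjectured probabilistic version.
2. Explicit noise attains the factor $k$, and attains $C_k$ up to an additive $1$ (Theorem 5).
3. We find the best constant for the Hellinger distance (Theorem 6), and from it the exact limiting loss under composition (Theorem 7).
4. The bounds extend to vector queries (Corollary 8), and a variant covers noise with infinitely many modes (Proposition 9).
5. With $m\le\frac12\ln k$ test shifts, the optimal factor is $\Theta(mk^{1/m})$. With $k$ test shifts it is $2$, and no finite number does better (Theorem 10).

## 2 Background

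This section fixes notation and recalls the result that we extend.

### 2.1 Differential Privacy of Additive Noise

Let $p$ be a probability density on $\mathbb R$. The mechanism $M_q$ adds noise drawn from $p$ to a query $q$ of sensitivity at most $s$. We consider approximate differential privacy (ADP) [11] and probabilistic differential privacy (PDP) [12].

**Definition 1 (Leakage at a Shift).** For $\varepsilon\ge0$ and $r\in\mathbb R$, let
$$\delta^{ADP}_\varepsilon(r)=\int\big(p(x)-e^\varepsilon p(x+r)\big)_+dx,\qquad \delta^{PDP}_\varepsilon(r)=\int p(x)\,\mathbf 1\big[p(x)>e^\varepsilon p(x+r)\big]\,dx,$$
$$h(r)^2=\int\Big(\sqrt{p(x)}-\sqrt{p(x+r)}\Big)^2dx .$$

For $X\in\{ADP,PDP\}$, the mechanism $M_q$ is $(\varepsilon,\delta)$-$X$ for every such query exactly when $\delta^X_\varepsilon(r)\le\delta$ for all $|r|\le s$.

### 2.2 Modes and Shift Invariance

**Definition 2 ($k$-Modal Noise).** A function $p\ge0$ is *$k$-modal* if there are breakpoints $z_1\le\dots\le z_{2k-1}$ with the following property. With $z_0=-\infty$ and $z_{2k}=\infty$, the function is nondecreasing on the *piece* $[z_{c-1},z_c]$ for odd $c$, and nonincreasing on it for even $c$.

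Thus $k$ is an upper bound on the number of modes. Jumps, zeros and truncation are allowed. A density may be redefined at the breakpoints, where we also permit the value $\infty$.

**Theorem 3 (Shift Invariance [1]).** *Let $p$ be symmetric, nonincreasing on $[0,\infty)$, and constant on the cells of an equidistant grid whose step divides $s$. If $\delta^{ADP}_\varepsilon(s)\le\delta$, then $M_q$ is $(\varepsilon,\delta)$-ADP.*

## 3 Approach & Theoretic Results

We treat one query in Section 3.1, composition in Section 3.2, and extensions in Sections 3.3 and 3.4. All proofs are in the appendix.

### 3.1 Dropping Monotonicity & Symmetry

Suppose that $p(x)>p(x+r)$ with $0<r<s$, and move both points in steps of length $s$. The two resulting sequences interlace. While the first keeps the higher density, every step uses up a mode. The densities must therefore meet, which links $x$ to $x+r$ by tested shifts. The main work is to orient these links so that no tested pair of points is used too heavily.

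Throughout, we write $\gamma=e^\varepsilon$, $k_-=\lfloor k/2\rfloor$, $k_+=\lceil k/2\rceil$, and
$$g_n=\sum_{i=0}^{n-1}\gamma^i,\qquad W_K=\max_{0\le n\le\lfloor K/2\rfloor}\gamma^{K+1-2n}g_n,\qquad C_k=W_k+\max\{W_{k-1},\,g_{k_+}\}.$$

**Theorem 4 (Shift Invariance with $k$ Modes).** *Let $p$ be $k$-modal, $\varepsilon\ge0$, and $X\in\{ADP,PDP\}$. If $\delta^X_\varepsilon(s)\le\delta$ and $\delta^X_\varepsilon(-s)\le\delta$, then $M_q$ is $(k\varepsilon,C_k\delta)$-$X$. Moreover, $C_1=1$ and*
$$C_k\le W_k+W_{k-1}+1\le g_k .$$

The standard guarantee for groups of size $k$ is $(k\varepsilon,g_k\delta)$ [11]. So $k$ modes cost no more than a group of $k$ individuals. The next theorem shows that almost nothing can be saved.

**Theorem 5 (Tightness).** *Let $\varepsilon>0$, $k\ge2$, and $X\in\{ADP,PDP\}$.*

1. *Some $k$-modal $p$ has $\delta^X_\varepsilon(\pm s)=0$ and $\delta^X_{\varepsilon'}(s/2)>0$ for every $\varepsilon'<k\varepsilon$.*
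2. *For every sufficiently small $\delta>0$, some $k$-modal $p$ has $\delta^X_\varepsilon(\pm s)=\delta$ and $\delta^X_{\varepsilon'}(s/2)\ge(W_k+W_{k-1})\delta$ for every $\varepsilon'$.*
3. *The constant $C_k$ itself is attained if $k\ge4$ and $k\varepsilon\ge4$. For ADP it is also attained if $k=2$.*

### 3.2 Sequential Composition

When many small privacy losses accumulate, their sum is governed by the Hellinger distance. Its constant is smaller than $k$ for every $k\ge2$.

**Theorem 6 (Hellinger Shift Invariance).** *If $p$ is $k$-modal and $|r|\le s$, then*
$$h(r)\le\kappa_k\,h(s),\qquad\text{where}\quad\kappa_k=\frac1{2\sin\frac{\pi}{4k+2}} .$$
*For every $k$, the constant $\kappa_k$ is the best possible.*

Let $G_\mu(\varepsilon)=\mathbb E(1-e^{\varepsilon-T})_+$ with $T\sim N(\mu^2/2,\mu^2)$. This is the privacy curve of standard Gaussian noise under a shift of $\mu$ [14].

**Theorem 7 (Adaptive Composition).** *Fix $k$ and $\mu>0$. Let $p_n$ be $k$-modal densities whose leakages satisfy, for some $\varepsilon_n\to0$,*
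$$n\,\delta^{PDP}_{\varepsilon_n}(\pm s)\to0\qquad\text{and}\qquad 4n\,h(s)^2\to\mu^2 .$$
*Let $\Delta_n(\varepsilon)$ be the least $\delta$ such that answering any $n$ adaptively chosen queries of sensitivity at most $s$ with independent noise from $p_n$ is $(\varepsilon,\delta)$-ADP. Then, for every $\varepsilon\ge0$,*
$$\limsup_{n\to\infty}\Delta_n(\varepsilon)\le G_{\kappa_k\mu}(\varepsilon).$$
*For all $k$ and $\mu$, some such sequence attains equality for every $\varepsilon$.*

An accountant that composes only the pair at shift $s$ reports $G_\mu$ in this limit. It can thus underestimate the Gaussian parameter by the factor $\kappa_k$, and by no more.

### 3.3 Vector Queries and Level Sets

Definition 1 applies unchanged to densities on $\mathbb R^d$.

**Corollary 8 (Vector Queries).** *Let $v\in\mathbb R^d\setminus\{0\}$, and let the density $p$ be $k$-modal on almost every line parallel to $v$. Then, for $|t|\le1$,*
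$$\delta^X_{k\varepsilon}(tv)\le C_k\max\{\delta^X_\varepsilon(v),\delta^X_\varepsilon(-v)\}\qquad\text{and}\qquad h(tv)\le\kappa_kh(v).$$

If $p$ is also rotation-symmetric, one test vector of length $s$ covers all queries of $\ell_2$-sensitivity $s$.

Modes at different heights need not be counted together. Call $p$ *$k$-crossing* if every set $\{p\ge t\}$ with $t>0$ is a union of at most $k$ intervals. A $k$-modal density is $k$-crossing, because it is unimodal on each $[z_{2i-2},z_{2i}]$. A $k$-crossing density may have infinitely many modes.

**Proposition 9 (Level Sets).** *If $p$ is $k$-crossing and $\delta^{ADP}_\varepsilon(\pm s)\le\delta$, then $M_q$ is $(k\varepsilon,2g_k\delta)$-ADP.*

### 3.4 Several Test Shifts

We say that $p$ *passes the test* $t\in(0,s]$ if $\delta^{ADP}_\varepsilon(\pm t)\le\delta$.

**Theorem 10 (Several Tests).** *Let $k\ge2$, $m\ge1$, and $\varepsilon>0$.*

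1. *If a $k$-crossing $p$ passes the tests $s/k,2s/k,\dots,s$, then $M_q$ is $(2\varepsilon,k(1+\gamma)\delta)$-ADP.*
2. *There is a set of at most $m$ tests such that every $k$-crossing $p$ passing them makes $M_q$ $(\Lambda\varepsilon,kg_\Lambda\delta)$-ADP, where $\Lambda=2m\lceil k^{1/m}\rceil$.*
3. *For any $m$ tests, some $k$-modal $p$ passes them with $\delta=0$ and yet has a shift $r\in(0,s)$ with $\delta^{ADP}_{\varepsilon'}(r)>0$ for all $\varepsilon'<\varepsilon\max\{2,\ m(k^{1/m}/e-1)\}$.*

## 4 Evaluation

The table evaluates our formulas at $\varepsilon=0.3$, the value used in [1]. The attained constant is the one that Theorem 5 gives for ADP.

| modes $k$ | attained | $C_k$ | group bound $g_k$ | $\kappa_k$ |
|---|---|---|---|---|
| 2 | 2.35 | 2.35 | 2.35 | 1.62 |
| 3 | 3.17 | 4.17 | 4.17 | 2.25 |
| 4 | 4.99 | 5.52 | 6.63 | 2.88 |
| 8 | 18.33 | 18.33 | 28.65 | 5.42 |
| 16 | 202.09 | 202.09 | 344.45 | 10.51 |

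## 5 Discussion

**Truncation.** Our extremal examples have exponential tails. Cutting them off far from the origin adds no mode and changes the density arbitrarily little in $L^1$. Hence the ADP and Hellinger lower bounds are also approached by truncated noise.

**Limitations.** The results concern the worst density with a given number of modes. For a particular density, evaluating all shifts can give a much better guarantee. Outside the cases of Theorem 5(3), we determine the optimal coefficient of $\delta$ only up to an additive $1$.

## 6 Related Work

**Worst-case shifts.** The closest result is Theorem 3. Vinterbo [6] gave an exact privacy condition for scalar symmetric log-concave noise. Awan and Dong [7] identified worst-case shifts for product noise under $\ell_1$- and $\ell_\infty$-sensitivity. Wei et al. [8] proved monotonicity in the length of the shift for a radially decreasing family, and Zhang et al. [9] treated generalized Gaussians with box sensitivity. These results concern unimodal noise and are in the tradition of Anderson's inequality [10]. Our case $k=1$ is elementary. The contribution lies in $k\ge2$, for which we know of no earlier bound.

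**Multimodal noise.** Selvi et al. [2] and Alghamdi et al. [4] obtained non-monotone noise by optimization. Gilani et al. [5] maximize over all multiples of their bin width up to $s$. Liu et al. [3] certify their multi-Gaussian mixtures on a grid of shifts with spacing proportional to $\delta$. These methods lose nothing in $\varepsilon$. Our tests do, but their number depends on neither the bin width nor $\delta$.

**Tools.** Telescoping along a path is the usual proof of group privacy [11]. The number $\kappa_k$ is the spectral norm of the $k\times k$ triangular all-ones matrix, known from the discrete Wirtinger inequalities of Fan, Taussky and Todd [15]. We use its singular vectors in a Schur test. Central limit theorems for privacy losses are due to Sommer, Meiser and Mohammadi [13] and to Dong, Roth and Su [14]. The Hellinger expansion of the loss goes back to Le Cam (see [16, Ch. 7]).

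## 7 Conclusion

A test at the maximal shift remains informative for asymmetric noise with $k$ modes. It certifies privacy up to a factor $k$ for one query, and up to a factor $\kappa_k$ under many compositions with small losses. Neither factor can be improved. The optimal coefficient of $\delta$ in the remaining cases is left open.

## A Shift Invariance with $k$ Modes (Full Proof)

In this section, $p$ is any integrable $k$-modal function. Normalization is never used. The shifts $0$ and $\pm s$ are trivial, and negative shifts follow by reflecting $p$. We therefore fix $0<r<s$.

We discard the countably many $x$ for which $x+s\mathbb Z$ or $x+r+s\mathbb Z$ contains a breakpoint. Each point $y$ considered below then lies in a unique piece, whose index we denote by $\pi(y)$.

**Definition 11 (Slope, Side and Rank).** An interval $I=[u,v]$ *rises* if $p(u)<p(v)$ and *falls* if $p(u)>p(v)$. In either case it is *sloped*. Let $\Pi(I)$ consist of the odd integers in $[\pi(u),\pi(v)]$ if $I$ rises, and of the even ones if $I$ falls.

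- If $\min\Pi(I)\le k$, the *side* of $I$ is left, and its *rank* is the largest element of $\Pi(I)$ not exceeding $k$.
- Otherwise the side is right, and the rank is $2k+1-\min\Pi(I)$.

The set $\Pi(I)$ is nonempty. If $\pi(u)=\pi(v)$, this follows from monotonicity on that piece, and otherwise both parities occur. Ranks lie in $\{1,\dots,k\}$. A falling interval has even rank on the left and odd rank on the right. For a rising interval the parities are reversed.

**Definition 12 (Routes and Charges).** A *short interval* is a sloped interval $I_0=[x,x+r]$. Let $I_1,I_2,\dots$ be the consecutive adjacent intervals of lengths $s-r,r,s-r,\dots$ that extend from $I_0$ in the direction of its side. Put $E_j=I_{j-1}\cup I_j$, which has length $s$.

The *route length* $\ell$ of $I_0$ is the first $j\ge1$ for which $I_j$ does not slope opposite to $I_{j-1}$. For $1\le j\le\ell$, we say that $I_0$ *charges* $E_j$ *at position* $j$ if $E_j$ slopes the same way as $I_{j-1}$.

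**Lemma 13 (Routing).**

1. *The route length is at most $\operatorname{rank}(I_0)$. The intervals charged by $I_0$ have the side of $I_0$, and their ranks are distinct and at most $\operatorname{rank}(I_0)$.*
2. *The short intervals charging a fixed $E$ have distinct positions and distinct ranks. The position is odd exactly when the short interval slopes like $E$. If two of them have the same slope, positions $j<j'$ and route lengths $\ell,\ell'$, then $\ell'-\ell=j'-j$.*

**Proof of Lemma 13.** (1) Let $I_{j-1}=[u,v]$ be sloped.

Suppose first that its side is left, its rank is $c$, and $I_j=[u',u]$. If $I_j$ has the opposite slope, every element of $\Pi(I_j)$ is at most $\pi(u)\le c$ and differs from $c$ in parity. So $I_j$ is left and has smaller rank. If $E_j$ slopes like $I_{j-1}$, then $\Pi(E_j)$ arises from $\Pi(I_{j-1})$ by adding only indices below $\pi(u)$. So $E_j$ is left and has rank $c$.

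Suppose next that the side is right, $c=\min\Pi(I_{j-1})$, and $I_j=[v,v']$. If $I_j$ has the opposite slope, every element of $\Pi(I_j)$ is at least $\pi(v)\ge c$ and differs from $c$ in parity. So $I_j$ is right and has smaller rank. If $E_j$ slopes like $I_{j-1}$, only indices above $\pi(v)$ are added, so side and rank are unchanged.

By induction, $I_0,\dots,I_{\ell-1}$ share one side and have strictly decreasing ranks. A charged $E_j$ has the side and rank of $I_{j-1}$. This proves (1).

(2) A short interval charging $E$ has the side of $E$, so its position determines it. The claim on odd positions holds because the slopes of $I_0,\dots,I_{j-1}$ alternate.

Let $I_0$ and $I_0'$ charge $E$ at positions $j<j'$. If their slopes differ, their ranks differ in parity. If their slopes agree, then $t=j'-j$ is even and $0<t<\ell'$. In that case $I_i=I'_{t+i}$ for all $i\ge0$. Hence $\ell=\ell'-t$, and $I_0$ has smaller rank than $I_0'$. ∎

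For a fixed side and position, the left endpoint of $E_j$ is $x$ plus a constant. By Tonelli's theorem, every nonnegative measurable $F$ therefore satisfies
$$\int\sum_{E\text{ charged by }[x,x+r]}F([x,x+r],E)\,dx=\int\sum_{I\text{ charging }[y,y+s]}F(I,[y,y+s])\,dy.\tag{1}$$

**Proof of Theorem 4.** Only falling short intervals contribute to $\delta^X_{k\varepsilon}(r)$. By parity, their ranks are at most $K_L=2k_-$ on the left and at most $K_R=2k_+-1$ on the right. The same bounds hold for their route lengths. Note that $\{K_L,K_R\}=\{k,k-1\}$.

*The walk.* Let $I_0=[x,x+r]$ fall and have route length $\ell$. Call the points of $x+s\mathbb Z$ *upper* and those of $x+r+s\mathbb Z$ *lower*. Each $I_j$ has one endpoint of each kind. For $j<\ell$ the value of $p$ is strictly larger at the upper endpoint, and for $j=\ell$ it is not.

Each $E_j$ has two endpoints of one kind, and we call it upper or lower accordingly. The kinds alternate, starting with upper on the right side and with lower on the left side. Let $K$ be $K_L$ or $K_R$, according to the side. As $K_L$ is even, at most $\lceil K/2\rceil$ of $E_1,\dots,E_\ell$ are upper and at most $\lfloor K/2\rfloor$ are lower.

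Walk from $x$ along the upper $E_j$ to the upper endpoint of $I_\ell$. Cross $I_\ell$, which does not increase $p$. Then return along the lower $E_j$ to $x+r$. Give $E_j$ the weight $w_j=\gamma^i$, where $i$ is the number of intervals of length $s$ traversed before it. With $v=\lceil j/2\rceil$, this means
$$w_j=\gamma^{v-1}\ \text{ for upper }E_j,\qquad w_j=\gamma^{\ell-v}\ \text{ for lower }E_j .$$

*A pointwise bound.* Let the walk traverse $E_j$ from $y_j$ to $y_j'$, and call this step *steep* if $p(y_j)>\gamma p(y_j')$. In a steep upper step, both $E_j$ and $I_{j-1}$ have their larger value at their common endpoint. In a steep lower step, both have their smaller value there. So $E_j$ is charged whenever its step is steep.

For an interval $E$ with endpoint values $a\ge b$, put $V(E)=(a-\gamma b)_+$ in the ADP case and $V(E)=a\,\mathbf 1[a>\gamma b]$ in the PDP case. We claim that the integrand of $\delta^X_{k\varepsilon}(r)$ at $x$ is at most
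$$\sum_{E_j\text{ charged}}w_jV(E_j).\tag{2}$$
For ADP, telescoping and $\ell\le k$ give
$$p(x)-\gamma^kp(x+r)\le p(x)-\gamma^\ell p(x+r)\le\sum_{j=1}^{\ell}w_j\big(p(y_j)-\gamma p(y_j')\big),$$
and only steep steps contribute positively. For PDP, suppose that $p(x)>\gamma^kp(x+r)$. Then some step is steep. The first steep step satisfies $p(x)\le w_jp(y_j)=w_jV(E_j)$. This proves the claim.

*The load of one interval.* Fix a sloped $E$ of length $s$, and let $K$ belong to its side. The *load* of $E$ is the sum of its weights over all falling short intervals that charge it. By Lemma 13(2), their positions have a common parity and distinct values of $v$. So $E$ is upper for all of them or lower for all of them.

If $E$ is upper, its load is at most $g_{\lceil K/2\rceil}$. If $E$ is lower, let $n\le\lfloor K/2\rfloor$ be the largest $v$ that occurs. The corresponding route has length at most $K$. By Lemma 13(2), the route with index $v$ has length at most $K-2(n-v)$. The load is therefore at most
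$$\sum_{v=1}^n\gamma^{K-2n+v}=\gamma^{K+1-2n}g_n\le W_K .$$

*Integration.* Falling short intervals charge a falling $E$ at odd positions. Such an $E$ is thus upper on the right and lower on the left, and the reverse holds for a rising $E$. The integral of $V([y,y+s])$ equals $\delta^X_\varepsilon(s)$ over the falling intervals and $\delta^X_\varepsilon(-s)$ over the rising ones. Now (1) and (2) give
$$\delta^X_{k\varepsilon}(r)\le\max\{g_{\lceil K_R/2\rceil},W_{K_L}\}\,\delta^X_\varepsilon(s)+\max\{g_{\lceil K_L/2\rceil},W_{K_R}\}\,\delta^X_\varepsilon(-s).\tag{3}$$
In some order, the two coefficients are $\max\{g_{k_-},W_k\}=W_k$ and $\max\{g_{k_+},W_{k-1}\}$. Their sum is $C_k$.

*The constant.* Since $W_0=W_1=0$, we have $C_1=1$. Taking $n=k_+-1$ in $W_{k-1}$ shows that $g_{k_+}=1+\gamma g_{k_+-1}\le1+W_{k-1}$. Hence $C_k\le W_k+W_{k-1}+1$. Finally,
$$\gamma^{K+1-2n}g_n\le\gamma^{K-1}+\gamma^{K-3}+\dots+\gamma^{K+1-2n},$$
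and all these exponents are positive. Adding the cases $K=k$ and $K=k-1$ gives $W_k+W_{k-1}\le g_k-1$. ∎

## B Other Proofs

**Proof of Theorem 5.** Fix $0<\eta\le s/2$. For $n\in\mathbb Z$, let $p=a_n/Z$ on $[ns,(n+1)s-\eta)$ and $p=b_n/Z$ on $[(n+1)s-\eta,(n+1)s)$, where $Z$ normalizes. Each example below satisfies

- $a_n=b_n\le a_{n+1}$ for $n\le0$,
- $b_n\le\min\{a_n,a_{n+1}\}$ for $0<n<k$,
- $a_n\ge b_n=a_{n+1}$ for $n\ge k$.

So $p$ is $k$-modal. The shifts $\pm s$ compare consecutive $a_n$ and consecutive $b_n$. The shift $s/2$ compares $a_n$ with $b_n$ on a set of length $\eta$.

(1) Take $a_n=\gamma^{\min(n,k+1-n)}$ and $b_n=\gamma^{-|\min(n,k-n)|}$. Consecutive terms of each sequence differ by a factor of at most $\gamma$, while $a_{k_+}/b_{k_+}=\gamma^k$.

(2) The sequence $\gamma^{-2n}g_n=(\gamma^{-n}-\gamma^{-2n})/(\gamma-1)$ is unimodal, with a maximizer $n^*\ge1$. Hence $W_K$ is attained at $n(K)=\min\{n^*,\lfloor K/2\rfloor\}$. Put $u=k_--n(K_L)\ge0$ and $v=k_+-1-n(K_R)\ge0$, and take
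$$a_n=\begin{cases}\gamma^{u+n}&n\le k_-\\ \gamma^{v+k+1-n}&n>k_-\end{cases}\qquad\quad b_n=\begin{cases}\gamma^{u-|n|}&n\le u\\0&u<n<k-v\\ \gamma^{v-|n-k|}&n\ge k-v.\end{cases}$$
The block of zeros has $n(K_L)+n(K_R)\ge1$ entries. The ratio $a_{k_-}/a_{k_-+1}$ is $\gamma$ raised to $(K_L-n(K_L))-(K_R-n(K_R))$. This exponent lies in $\{-1,0,1\}$, because $n(k)-n(k-1)\in\{0,1\}$.

The only consecutive terms that differ by more than a factor $\gamma$ are therefore at the two ends of the block of zeros, where $b_u=b_{k-v}=1$. Thus $\delta^X_\varepsilon(\pm s)=\eta/Z$, which takes every small positive value as $\eta$ varies. The event $p(x+s/2)=0$ has probability at least $\eta/Z$ times
$$\sum_{u<n<k-v}a_n=\gamma^{2u+1}g_{n(K_L)}+\gamma^{2v+2}g_{n(K_R)}=W_{K_L}+W_{K_R}.$$
This event counts fully towards $\delta^X_{\varepsilon'}(s/2)$ for every $\varepsilon'$.

(3) Let $k\ge4$ and $k\varepsilon\ge4$. By (2), it suffices to show $W_{k-1}\ge g_{k_+}$. Put $j=k-2k_-+2\in\{2,3\}$. The choice $n=k_--1$ gives
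$$W_{k-1}\ge\gamma^jg_{k_--1}=g_{k_+}+\gamma^{k_+}-g_j .$$
If $k\ne5$, then $\gamma^{k_--1}\ge e^{4(k_--1)/k}\ge j$, and so $\gamma^{k_+}\ge j\gamma^{j-1}\ge g_j$. If $k=5$, then $\gamma>2$ and again $\gamma^3\ge g_3$.

For ADP with $k=2$, take $\eta=s/2$ and $b_1=\beta$. Put $a_0=\gamma\beta+1$ and $a_1=\gamma a_0+1$. Extend by $a_n=b_n=\gamma^na_0$ for $n\le0$, by $a_n=\gamma^{1-n}a_1$ for $n\ge1$, and by $b_n=a_{n+1}$ for $n\ge2$. For large $\beta$ we have $b_1\le b_2\le\gamma b_1$. The only violations at $\pm s$ are then $b_0-\gamma b_1=1$ and $a_1-\gamma a_0=1$, one in each direction. On the other hand, $a_1-\gamma^2b_1=1+\gamma=C_2$. ∎

**Proof of Theorem 6.** Let $\theta=\pi/(2k+1)$ and $\omega_i=\cos((i-\frac12)\theta)$, which is positive for $1\le i\le k$. Telescoping the product formulas for sine and cosine gives
$$\sum_{i=1}^c\omega_i=\kappa_k\sin(c\theta),\qquad\sum_{c=i}^k\sin(c\theta)=\kappa_k\,\omega_i .$$
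For an interval $I$, let $D(I)$ be the absolute difference of $\sqrt p$ at its endpoints. As in Appendix A, let $0<r<s$, and let $I_0$ be a short interval with rank $c$ and route length $\ell$.

Let $d_j$ be the increment of $\sqrt p$ over $I_j$, taken with alternating signs so that $d_0>0$. Then $d_j>0$ for $j<\ell$ and $d_\ell\le0$, so $d_0\le\sum_{j=1}^\ell(d_{j-1}-d_j)$. The $j$-th term equals $D(E_j)$ if $E_j$ is charged and is nonpositive otherwise. By Cauchy–Schwarz and Lemma 13(1),
$$D(I_0)^2\le\kappa_k\sin(c\theta)\sum_{E\text{ charged by }I_0}\frac{D(E)^2}{\omega_{\operatorname{rank}(E)}} .$$
By Lemma 13, an interval $E$ of rank $i$ is charged by short intervals with distinct ranks in $\{i,\dots,k\}$. The total coefficient of $D(E)^2$ is thus at most $\kappa_k\sum_{c\ge i}\sin(c\theta)/\omega_i=\kappa_k^2$. Equation (1) now yields $h(r)^2\le\kappa_k^2h(s)^2$.

*Optimality.* Put $\sigma_c=(-1)^{c-1}\sin(c\theta)$ for $0\le c\le2k+1$. These numbers sum to zero, since $\sigma_{2k+1-c}=-\sigma_c$. Let $f=\sigma_1+\dots+\sigma_c$ on $[(c-1)s/2,cs/2)$ for $1\le c<2k$, and $f=0$ elsewhere. With $A(t)=\int(f(x+t)-f(x))^2dx$, we have
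$$A(s/2)=\frac s2\sum_{c=1}^{2k}\sigma_c^2=\frac{s(2k+1)}4,$$
$$A(s)=\frac s2\sum_{c=0}^{2k}(\sigma_c+\sigma_{c+1})^2=\frac{s}{2\kappa_k^2}\sum_{c=0}^{2k}\cos^2\big((c+\tfrac12)\theta\big)=\frac{A(s/2)}{\kappa_k^2}.$$
Given $\mu>0$, let $R=4A(s)\mu^{-2}n^{3/4}$ and $w(x)=\exp(-(|x|-ks)_+/R)$. For large $n$, define
$$p_n=(w+n^{-1/8}f)^2/Z,\qquad Z=R+O(1).$$
The function $f$ has $2k$ alternating jumps, the first one upwards, and all lie where $w=1$. So $p_n$ is $k$-modal.

For $|t|\le s$ we have $\|w(\cdot+t)-w\|_2\le s\|w'\|_2=sR^{-1/2}=o(n^{-1/8})$. Consequently
$$4n\,h(s)^2\to\mu^2,\qquad4n\,h(s/2)^2\to\kappa_k^2\mu^2.\tag{4}$$
So $\kappa_k$ cannot be lowered. ∎

**Proof of Theorem 7.** Write $p=p_n$. All error terms below are uniform in $|r|\le s$.

*One query.* Let $B$ be the set on which one of $p(x)$ and $p(x+r)$ exceeds $e^{k\varepsilon_n}$ times the other. By the PDP case of Theorem 4 at the shifts $\pm r$, both densities give $B$ mass $o(1/n)$.

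For $x\sim p$, put $Y=\sqrt{p(x+r)/p(x)}-1$ outside $B$ and $Y=0$ on $B$. Then
$$|Y|=O(\varepsilon_n),\qquad\mathbb EY^2=h(r)^2+o(1/n),\qquad2\,\mathbb EY+\mathbb EY^2=o(1/n).$$
Theorem 6 gives $h(r)^2=O(1/n)$. Outside $B$, the privacy loss equals $L=-2\ln(1+Y)$. For fixed real $t$,
$$e^{itL}=1-2itY+(it-2t^2)Y^2+O(|Y|^3).$$
With $\zeta=(it-t^2)/2$, it follows that
$$\mathbb E\,e^{itL}=e^{4\zeta h(r)^2}\big(1+o(1/n)\big).\tag{5}$$

*Many queries.* For each $n$, fix two neighboring inputs and an adversary whose coins are part of the transcript. The $j$-th shift $r_j$ is then a function of the earlier transcript. Put $v_j=4h(r_j)^2$ and $v^*=4n\kappa_k^2h(s)^2$. By Theorem 6, $\sum_jv_j\le v^*$ always holds.

Append one more output, a standard Gaussian whose mean under the two inputs differs by $(v^*-\sum_jv_j)^{1/2}$. This cannot decrease $\delta$. Except with probability $o(1)$, the total privacy loss is $T=\sum_jL_j+L'$, where $L'$ is the loss of the appended output. Conditioning on the first $n$ outputs gives
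$$\mathbb E\,e^{itT}=e^{\zeta v^*}\,\mathbb E\prod_{j=1}^ne^{itL_j-\zeta v_j}.$$
The partial products have modulus at most $e^{t^2v^*/2}$. By (5), each factor has conditional mean $1+o(1/n)$. So the last expectation tends to $1$.

By Lévy's continuity theorem, the total loss converges in law to $N(\kappa_k^2\mu^2/2,\kappa_k^2\mu^2)$. The optimal $\delta$ is the mean of the bounded continuous function $z\mapsto(1-e^{\varepsilon-z})_+$ of the loss. It therefore tends to $G_{\kappa_k\mu}(\varepsilon)$. As the inputs and adversaries were arbitrary, the upper bound follows.

*Equality.* The densities in (4) have privacy loss $O(n^{-1/8})$ everywhere, so they satisfy the hypotheses. Take every shift equal to $s/2$ and append nothing. By (4) and (5), the loss has the same Gaussian limit. ∎

**Proof of Corollary 8.** For almost every $y\perp v$, the function $u\mapsto p(y+uv)$ is integrable and $k$-modal. Inequality (3) and the upper bound of Theorem 6 apply to it with $s=1$ and $r=t\in(0,1)$. Their coefficients do not depend on $y$, so we may integrate over $y$. For negative $t$, replace $v$ by $-v$. The values $t\in\{0,\pm1\}$ are trivial. ∎

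**Proof of Proposition 9.** If $p$ is $k$-crossing and $x_0<y_0<x_1<\dots<y_{k-1}<x_k$, then
$$\min_up(x_u)\le\max_up(y_u).\tag{6}$$
Otherwise the set $\{p\ge\min_up(x_u)\}$ would have at least $k+1$ components.

By reflection, we may assume $0<r<s$. Put $a_u=p(x+us)$ and $b_u=p(x+r+us)$. Let $a$ be the minimum of $a_u$ over $-k_-\le u\le k_+$, and let $b$ be the maximum of $b_u$ over $-k_-\le u<k_+$. Then $a\le b$ by (6), so
$$a_0-\gamma^kb_0\le(a_0-\gamma^{k_+}a)+\gamma^{k_+}(b-\gamma^{k_-}b_0).$$
By telescoping, the two brackets are respectively at most
$$\sum_{\sigma=\pm1}\ \sum_{u=0}^{k_+-1}\gamma^u\big(a_{\sigma u}-\gamma a_{\sigma(u+1)}\big)_+\quad\text{and}\quad\sum_{\sigma=\pm1}\ \sum_{u=0}^{k_--1}\gamma^{k_--1-u}\big(b_{\sigma(u+1)}-\gamma b_{\sigma u}\big)_+ .$$
Integrating over $x$ gives $\delta^{ADP}_{k\varepsilon}(r)\le2(g_{k_+}+\gamma^{k_+}g_{k_-})\delta=2g_k\delta$. ∎

**Proof of Theorem 10.** Put $\tau=s/k$.

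(1) Multiples of $\tau$ are tested. By reflection, it remains to treat $r=j\tau+r'$ with $0\le j<k$ and $0<r'<\tau$. Apply (6) to $x_u=x+u\tau$ and $y_u=x+r'+u\tau$. Since $x+r=y_j$,
$$p(x)-\gamma^2p(x+r)\le\sum_{u=1}^k\big(p(x_0)-\gamma p(x_u)\big)_++\gamma\sum_{u=0}^{k-1}\big(p(y_u)-\gamma p(y_j)\big)_+ .$$
Each summand integrates to at most $\delta$.

(2) Let $b=\lceil k^{1/m}\rceil$, and test those of $\tau,b\tau,\dots,b^{m-1}\tau$ that are at most $s$. By expansion in base $b$, each $u\tau$ with $1\le u\le k\le b^m$ is a sum of at most $mb$ tests. By telescoping, $p$ passes all tests of (1) with parameters $(mb\varepsilon,g_{mb}\delta)$. Now apply (1) and use $(1+\gamma^{mb})g_{mb}=g_{2mb}$.

(3) Let $t=(t_1,\dots,t_m)$ be the tests, and let $N(\rho)$ count the $\nu\in\mathbb Z^m$ with $\|\nu\|_1\le\rho$. Take the least integer $\rho$ with $N(\rho)\ge k$. Then $\rho\ge1$. The unit cubes centered at these lattice points lie in the $\ell_1$-ball of radius $\rho+m/2$, so $k\le(2\rho+m)^m/m!$. Together with $m!\ge(m/e)^m$, this gives
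$$2\rho\ge\max\{2,\ m(k^{1/m}/e-1)\}.$$

Choose $0<r<s$ so that distinct points of $S=\{\nu\cdot t:\|\nu\|_1\le\rho\}$ are more than $2r$ apart. Let $\varphi(x)$ be the largest value of $(\rho-\|\nu\|_1)_+$ over all $\nu\in\mathbb Z^m$ with $x\in\nu\cdot t+[0,r)$, and $0$ if there is no such $\nu$. Then $|\varphi(x+t_i)-\varphi(x)|\le1$ for every $i$.

The same bound holds for $\psi(x)=\varphi(x)-\varphi(x-r)$. Indeed, if $\varphi$ is positive at $x$ or at $x+t_i$, both points lie in $S+[0,r)$, where the second term vanishes. Otherwise the first term vanishes at both points. Define
$$p(x)\propto\exp\Big(\varepsilon\psi(x)-\varepsilon\big(|x|/s-\rho-2\big)_+\Big).$$
The last term in the exponent is zero within distance $s$ of the support of $\psi$, and it changes by at most $\varepsilon$ under a test shift. So $p$ passes every test with $\delta=0$.

On its central plateau, $p$ has at most $N(\rho-1)\le k-1$ spikes, each followed directly by a dip. One further mode follows the last dip, so $p$ is $k$-modal. Finally, $p(x)/p(x+r)=\gamma^{2\rho}$ for all $x\in[0,r)$. Hence $\delta^{ADP}_{\varepsilon'}(r)>0$ for every $\varepsilon'<2\rho\varepsilon$. ∎
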